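# One Hypothetical Success: A Short Proof of Truthfulness for Collective Revelation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecast is more useful when one knows how much evidence lies behind it. The *collective revelation* mechanism of Goel, Reeves, and Pennock learns both the forecast and the amount of evidence, without observing any outcome. Their main theorem says that truthful reporting is a strict equilibrium for three or more risk-neutral Bayesian agents with a known beta prior and independent binary evidence. We give a short proof. Its key step is a single division, which turns the prediction scored by the mechanism into the agent's response to one hypothetical success. Strictness then follows from the lemma already needed to define the mechanism, and no second moment is evaluated. The proof applies whenever truthful reports belong to the action set. We show that this condition, tacit in the original statement, cannot be dropped.

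**Keywords:** Peer prediction, scoring rules, hypothetical future samples, mechanism design

## 1. INTRODUCTION

Two experts may give the same estimate although one has seen ten cases and the other a thousand. They can be told apart by asking how they would react to imaginary new data, since the better informed expert reacts less. Goel, Reeves, and Pennock [6] build a mechanism on this idea. Each agent reports a forecast and a revised forecast. From these the mechanism recovers the agent's belief, uses it to predict two statistics of the other agents' evidence, and charges the squared error. Their main result [6, Theorem 3.1] is that truthful reporting is a strict equilibrium.

The original proof analyzes two maps separately: a map $g$ from beliefs to reports, and a map $h$ from beliefs to predictions. For each, it solves a pair of equations and identifies the range. We show that the second analysis is a special case of the first. The two predictions are

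$$\mathbb P(\text{success})\qquad\text{and}\qquad \mathbb P(\text{two successes in a row}),$$

and their ratio is the revised forecast after one success. Up to this division, $h$ is the map $g$ for the hypothetical sample "one success in one trial." The map $g$, in turn, is just a weighted average.

The next subsection reviews earlier work, and Section 2 gives the model. The entire proof is in Section 3.1. Section 4 explains why truthful reports must be assumed to lie in the action set. For completeness, Section 3.2 treats budget balance and the Appendix treats normal observations; the main proof uses neither.

### Background and Related Work

Quadratic scoring goes back to Brier [2]. Miller, Resnick, and Zeckhauser [9] and Prelec [10] showed how other agents' reports can stand in for an observed outcome. Recovering a prior from reactions to imaginary data is an idea of Good [7] and Winkler [11]. The mechanism below is that of [6]. So is the outer frame of our proof, in which truthful peers reveal their counts and squared error is minimized at the mean.

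The closest later argument we know is due to Frongillo, Chen, and Kash [4, Theorem 4], whose principal holds two real samples. They identify a Dirichlet belief by using the formula for its variance and solving for the sample size. Azrieli et al. [1] characterize what can be elicited from a general experiment, including the variance of a belief from two trials. Table 1 compares the calculations used to identify the belief in [6], in [4], and here.

| | Evaluates a second moment | Solves moment equations | Finds the range of the moment map |
|---|:-:|:-:|:-:|
| Goel et al. [6] | • | • | • |
| Frongillo et al. [4] | • | • | |
| This paper | | | |

*Table 1: Steps used to show that the scored predictions determine the belief. The result of [4] concerns a different mechanism, without peers or hypothetical samples.*

The identity behind our division is the definition of conditional probability, and its form for beta distributions is familiar. For example, Leibon's lecture notes [8] express the beta standard deviation through the means before and after one success. Our contribution is to use this identity to remove Lemma 3.3 of [6] from the equilibrium proof.

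## 2. THE SETTING

There are $N$ agents, who forecast a Bernoulli($p$) variable $X$. The assumptions are those of [6].

1. *Common prior.* The parameter $p$ has distribution $\mathrm{Beta}(\alpha_0,\beta_0)$, with $\alpha_0,\beta_0>0$ known to the agents and the mechanism.

2. *Independent private evidence.* Agent $i$ sees $n_i\ge1$ trials, of which $s_i$ are successes. Both numbers are private. Given $p$, all trials are independent Bernoulli($p$). The sample sizes may be random, but are chosen independently of $p$ and of the outcomes, as is implicit in [6].

3. *Rationality.* Agent $i$ forms its posterior $F_i$ by Bayes' rule.

4. *Risk neutrality.* Each agent maximizes its expected reward.

A strategy profile is a *strict (Bayes–)Nash equilibrium* if, for every agent and all evidence it may hold, the prescribed action is the unique best response to the others' strategies.

We use two textbook facts [5]. The mean of $F=\mathrm{Beta}(\alpha,\beta)$ is $\alpha/(\alpha+\beta)$. Updating $F$ on $s$ successes in $n$ trials gives
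$$F(\cdot\mid s,n)=\mathrm{Beta}(\alpha+s,\ \beta+n-s).$$
Under $\mathbb P_F$ and $\mathbb E_F$, the parameter $p$ is drawn from $F$, and $X,X_1,X_2,\dots$ are then independent Bernoulli($p$) trials.

## 3. A SHORT PROOF FOR COLLECTIVE REVELATION

### 3.1 The Basic Mechanism

The mechanism announces a hypothetical sample of $s$ successes in $n$ trials, for integers $n\ge1$ and $0\le s\le n$. The truthful report of an agent with belief $F$ is
$$g_{s,n}(F)=\bigl(\mathbb E_FX,\ \mathbb E_{F(\cdot\mid s,n)}X\bigr).$$
The action set is
$$\Omega=\{(a,b):\ 0<a<1,\ \ b\text{ lies strictly between }a\text{ and }s/n\}.$$
To define the rewards, we need each action to correspond to exactly one belief.

**LEMMA 3.1.** *The map $g_{s,n}$ is a bijection from the beta distributions with mean different from $s/n$ onto $\Omega$. It sends the remaining beta distributions to $(s/n,s/n)\notin\Omega$.*

PROOF. A beta distribution is specified by its mean $a\in(0,1)$ and its total $t=\alpha+\beta>0$. Its report is $(a,b)$, where
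$$b=\frac{at+s}{t+n}=w\,a+(1-w)\,\frac sn,\qquad w=\frac{t}{t+n}.$$
As $t$ ranges over $(0,\infty)$, the weight $w$ takes each value in $(0,1)$ once. So if $a\ne s/n$, then $b$ takes each value strictly between $a$ and $s/n$ once. If $a=s/n$, then $b=s/n$. ∎

The mechanism decodes the action of agent $j$ as $\hat F_j=\mathrm{Beta}(\alpha_j,\beta_j)=g_{s,n}^{-1}(a_j,b_j)$, and sets
$$s_{-i}=\sum_{j\ne i}(\alpha_j-\alpha_0),\qquad n_{-i}=\sum_{j\ne i}(\alpha_j+\beta_j-\alpha_0-\beta_0).\tag{3.1}$$
For integers $m\ge2$, define
$$T_m(S)=\left(\frac Sm,\ \frac{\binom S2}{\binom m2}\right),\qquad h_m(F)=\mathbb E_F\,T_m(X_1+\dots+X_m).$$
With $\|\cdot\|$ the Euclidean norm and $C_i$ any constant, agent $i$ is paid
$$C_i-\bigl\|h_{n_{-i}}(\hat F_i)-T_{n_{-i}}(s_{-i})\bigr\|^2.\tag{3.2}$$
This is the reward of [6, Theorem 3.1] in vector notation. If false reports make $n_{-i}$ anything other than an integer at least 2, the reward may be defined arbitrarily.

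**THEOREM 3.1 (Goel, Reeves, and Pennock).** *In the setting of Section 2, let $N\ge3$. Suppose truthful reports lie in $\Omega$; that is, no agent can have posterior mean exactly $s/n$, which is automatic if $s=0$ or $s=n$. Then, under the rewards (3.2),*
$$(a_i,b_i)=g_{s,n}(F_i)$$
*is a strict Nash equilibrium.*

PROOF. Fix agent $i$ and its evidence, and let the others be truthful. Then $\hat F_j=F_j=\mathrm{Beta}(\alpha_0+s_j,\beta_0+n_j-s_j)$ for $j\neq i$. Hence $s_{-i}$ and $m=n_{-i}\ge N-1\ge2$ are the others' true totals of successes and trials.

Condition on the sample sizes. To agent $i$, the others' trials are distributed as $X_1,\dots,X_m$ under $\mathbb P_{F_i}$, so $T=T_m(s_{-i})$ has mean $h_m(F_i)$. An action decoded as $F$ therefore has expected reward
$$C_i-\mathbb E\|T-h_m(F_i)\|^2-\|h_m(F)-h_m(F_i)\|^2.\tag{3.3}$$
Only the last term depends on the action. The truthful action has $F=F_i$, and every other action has $F\ne F_i$. If each $h_m$ is injective, truth is thus strictly best for all sample sizes, and so also on average over them.

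The coordinates of $T_m(X_1+\dots+X_m)$ are the average of the $X_k$ and the average of the products $X_kX_l$ with $k<l$. By symmetry,
$$h_m(F)=\bigl(\mathbb P_F(X_1=1),\ \mathbb P_F(X_1=X_2=1)\bigr).$$
Dividing the second coordinate by the first, which is positive, turns this pair into
$$\bigl(\mathbb P_F(X_1=1),\ \mathbb P_F(X_2=1\mid X_1=1)\bigr)=g_{1,1}(F).$$
No beta distribution has mean 1, so Lemma 3.1 with $s=n=1$ shows that this pair determines $F$. ∎

The aggregation guarantee of [6] follows by the same reasoning as there.

**COROLLARY 3.1.** *In the equilibrium of Theorem 3.1, let $\bar s$ and $\bar n$ be the sums (3.1) taken over all agents. Then $(\alpha_0+\bar s)/(\alpha_0+\beta_0+\bar n)$ is the expectation of $X$ given all the agents' evidence.*

PROOF. The sums are the true totals, so the pooled posterior is $\mathrm{Beta}(\alpha_0+\bar s,\beta_0+\bar n-\bar s)$. The stated ratio is its mean. ∎

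### 3.2 Balancing the Budget

Theorem 3.2 of [6] balances the budget of a game that can be played in groups of size $k$, where $2\le k<N/2+1$. It charges each player an average of other players' scores. Charging a single score is enough, and works for all $2\le k<N$. This device is not ours. Miller et al. [9] use it for peer prediction, following d'Aspremont and Gérard-Varet [3].

**THEOREM 3.2.** *Let $q$ be a strategy profile in an $N$-player Bayesian game, and let $2\le k<N$. Suppose each group of $k$ players has rewards, depending only on the play of that group, under which the restriction of $q$ is a (strict) Nash equilibrium. Then for every $C\in\mathbb R$ there are rewards that always sum to $C$ and under which $q$ is a (strict) Nash equilibrium.*

PROOF. Read indices modulo $N$, and let $R_i$ be the reward of $i$ in the group $\{i,\dots,i+k-1\}$. Pay player $i$ the amount $C/N+R_i-R_{i+1}$. These payments sum to $C$. Since $k<N$, player $i$ is outside $\{i+1,\dots,i+k\}$ and cannot affect $R_{i+1}$. Its best responses are therefore those for $R_i$. ∎

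Under the hypotheses of Theorem 3.1, taking $k=3$ and $C=0$ balances collective revelation for every $N\ge4$.

## 4. DISCUSSION

The proof shows that the scoring rule always asks the same question, whichever hypothetical sample is announced: what is your forecast, and what would it be after one success? When $s=n=1$, this is also the question put to the agents, and the prediction scored for the action $(a,b)$ is simply $(a,ab)$.

Our statement of Theorem 3.1 differs from the printed one by requiring that truthful reports lie in $\Omega$. Lemma 3.2 of [6] asserts that they always do, but overlooks beliefs with mean $s/n$. When such a belief can occur, truthful reporting is not a strategy of the game. Theorem 3.1 thus covers every instance in which the original conclusion can hold.

Adding the missing action does not repair the other instances. Take a uniform prior, $(s,n)=(1,2)$, and three agents. Agent 1 sees two or four trials, each with positive probability. The others see one trial each, so their means are $1/3$ or $2/3$ and they are decoded correctly. Agent 1 may hold $\mathrm{Beta}(2,2)$ or $\mathrm{Beta}(3,3)$, and both give the report $(1/2,1/2)$. Whichever beta distribution this report is decoded as, the last squared distance in (3.3) is positive for at least one of the two beliefs. An agent with that belief can make the distance arbitrarily small by reporting a nearby belief with mean different from $1/2$. Truthful reporting is then not a best response. A designer avoids the problem by choosing $s=0$ or $s=n$.

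As in [6], the mechanism must know the prior, and the truthful equilibrium is not claimed to be the only one.

## APPENDIX

## A. NORMAL OBSERVATIONS

Now let the trials in Section 2 be $\mathcal N(\mu,\sigma^2)$, with $\sigma^2$ known. Write a normal belief about $\mu$ as $\mathcal N(a,\sigma^2/t)$, and let the common prior have parameters $(a_0,t_0)$. Observing $n$ trials with sum $s$ adds $s$ to $at$ and $n$ to $t$ [5], so the revised mean is again $(at+s)/(t+n)$. Lemma 3.1 and its proof therefore carry over, with $a$ and $s$ now arbitrary real numbers.

Decode the action of agent $j$ as a belief $\hat F_j$ with parameters $(a_j,t_j)$, and put
$$s_{-i}=\sum_{j\ne i}(a_jt_j-a_0t_0),\qquad n_{-i}=\sum_{j\ne i}(t_j-t_0),\qquad T_m(S)=\left(\frac Sm,\ \frac{S^2}{m^2}\right).$$
Define $h_m$ and the rewards (3.2) as before, now for $m\ge1$. This is the mechanism of [6, Theorem A.1], with the factor $1/\sigma^2$ printed there in $n_{-i}$ corrected to $\sigma^2$.

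**THEOREM A.1.** *In this normal model, let $N\ge2$. If the other agents report truthfully, then truthful reporting is the unique best response of every agent whose posterior mean differs from $s/n$. The excluded evidence has probability zero.*

PROOF. Each posterior mean has a continuous distribution, even given another agent's evidence, so it equals $s/n$ with probability zero. Hence $s_{-i}$ and $m=n_{-i}\ge1$ are almost surely the others' true totals. Formula (3.3) holds as before, and its middle term is bounded uniformly in $m$. For $F=\mathcal N(a,\sigma^2/t)$, the sample mean has variance $\sigma^2/t+\sigma^2/m$, so
$$h_m(F)=\bigl(a,\ a^2+\sigma^2/t+\sigma^2/m\bigr).$$
The first coordinate determines $a$, and the second then determines $t$. ∎
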